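\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\real{\mathbb{R}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\Prob}[1]{{\bf P}\left\{#1\right\}}
\newcommand{\E}{{\bf E}}
\newcommand{\im}{\mathrm{i}}

\title{Sharp Limits on How Often Bounded State Variations\\ Can Mask an Abrupt Data Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Suppose that the state of a system stays in a set of diameter $\gamma$ and is measured through a matrix $H$ in white Gaussian noise. Sanandaji, Bitar, Poolla and Vincent showed that a step attack is detectable once its norm exceeds $2\gamma\|H\|$ plus a noise term. We determine how far the constant $2$ can be lowered if, on each state trajectory, $k-1$ attack times are excepted, however long the horizon. For immediate detection, the best constant valid for all $H$ is given by a scalar recursion and equals $\sqrt2+(2^{-7/6}+o(1))(\pi/k)^{2/3}$. For detection by the end of the horizon, it equals $1+(9\pi^2/16+o(1))/\log^2k$. One simple rule attains both constants for all $k$, up to an additive noise term. The lower bounds hold against every detector and match when the leading $2k$ singular values of $H$ are equal, as they asymptotically are for large ring power networks.
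\end{abstract}

\section{Introduction}
A control center that monitors a power system has to tell changes of the state from changes injected into the meters. If nothing is known about the state, an injection in the range of the measurement matrix $H$ cannot be seen at all~\cite{liu2011}. Sanandaji et al.~\cite{sanandaji2014} showed that a weak assumption restores detectability. If any two states are within distance $\gamma$, the largest singular value of a history matrix exposes every step attack $\vc{a}$ with
\begin{equation}
\|\vc{a}\|>2\gamma\|H\|+\text{(noise term)}.
\label{eq:source}
\end{equation}
We ask how far the constant $2$ can be improved.

\subsection{Opportunities for an Attack}
If one fixes the attack time and then takes the worst state trajectory, the constant cannot be improved. The state may rest until that time and then jump across its whole range, and the attacker may reverse the jump.

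This can happen only once, however. The jump reveals where the state lives and leaves less room to hide afterwards. An attacker who controls meters but not loads has to wait for such opportunities, so it matters how many of them one trajectory can offer. We count them.

\subsection{Related Work}
Fault detection with unknown or bounded nuisance parameters is studied in~\cite{fouladirad2005,harrou2014}. Cao et al.~\cite{cao2018} construct near-optimal sequential tests for general convex nuisance sets. These guarantees take the worst nuisance for each given fault. In the present model, no guarantee of that form can lower the constant in~(\ref{eq:source}). We know of no earlier bound on the number of attack times at which a single nuisance trajectory can be bad.

Our problem for immediate detection is a bounded-diameter version of the scattering sequences of Abbasi et al.~\cite{abbasi2023}. They observe that scaled coordinate vectors and their negatives give arbitrarily long sequences at distance $\sqrt2$, and we reuse that example in Theorem~\ref{theo:spectrum}. Our upper bound uses the growth estimate for minimum enclosing balls of B\u{a}doiu and Clarkson~\cite{badoiu2003}. Giliberti et al.~\cite{giliberti2026} recently solved a different extremal problem for the enclosing balls of nested sets. Like theirs, our construction moves the center in successive orthogonal directions.

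Our problem for eventual detection is related to triangular truncation~\cite{kwapien1970} and to embeddings of $k$ threshold functions, whose optimal margin has order $1/\log k$~\cite{forster2003}. Margin bounds place the excess of our constant over $1$ between the orders $1/\log^2k$ and $1/\log k$. We close this gap and find the leading coefficient.

\subsection{Main Contributions}
We compute the two constants stated in the abstract (Theorems~\ref{theo:kappa} and~\ref{theo:beta}). We give a detector that attains them for every $H$, up to a noise term (Theorem~\ref{theo:upper}). We prove a lower bound for all detectors in which $\|H\|$ is replaced by the $k$th or $2k$th singular value of $H$ (Theorem~\ref{theo:lower}). For an arbitrary spectrum, we show that immediate masking at many times is governed by the top singular value and by one whose index has order $\log k$ (Theorem~\ref{theo:spectrum}). Finally, we show that the history matrix heuristic does not share the improvement in immediate detection (Theorem~\ref{theo:svd}). We make no claim that our noise term is optimal.

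\subsection{Notation}
Vectors are in boldface, and $\|\cdot\|$ is the Euclidean or spectral norm. The singular values of $H$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Logarithms are natural and $\im=\sqrt{-1}$. The center and radius of a finite set are those of its minimum enclosing ball.

\section{Setup}
\subsection{Measurement and Attack Model}
We use the model of~\cite{sanandaji2014}, up to the sign of $\vc{a}$:
\begin{equation}
\vc{y}^t=H\vc{x}^t+\theta^t\vc{a}+\vc{e}^t,\qquad t=0,\dots,T.
\label{eq:model}
\end{equation}
The known matrix $H\in\real^{M\times N}$ has full column rank, and the $\vc{e}^t\sim\mathcal N(0,\nu^2I_M)$ are independent, with $\nu>0$. An attack is a pair $(t_a,\vc{a})$ with $1\le t_a\le T$. We have $\theta^t=1$ for $t\ge t_a$ and $\theta^t=0$ otherwise. At most one attack takes place. It may depend on the whole state trajectory, but not on the noise.

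\subsection{Systems with Bounded State Variations}
A deterministic trajectory is \emph{admissible} if $\|\vc{x}^t-\vc{x}^s\|\le\gamma$ for all $s,t$. We put $\rho:=\gamma\|H\|$. A \emph{detector} is a possibly randomized stopping time $\tau$ of the measurements. It has \emph{level} $\alpha$ if $\Prob{\tau\le T}\le\alpha$ for every admissible trajectory when there is no attack.

\section{Masked Attacks}
We call $(t_a,\vc{a})$ \emph{masked until} $t'\ge t_a$ if $\vc{a}=H\vc{c}$ and
\[
\|\vc{x}^j+\vc{c}-\vc{x}^i\|\le\gamma\qquad(i<t_a\le j\le t').
\]
This says exactly that the noise-free measurements up to time $t'$ have an admissible, attack-free explanation.

To describe $k$ masked attacks on one trajectory, we normalize $\gamma$ to $1$. A \emph{$k$-ladder of height $r$} consists of vectors $\vc{x}_0,\dots,\vc{x}_k$ and $\vc{c}_1,\dots,\vc{c}_k$ in a real Hilbert space such that $\|\vc{x}_i-\vc{x}_j\|\le1$, $\|\vc{c}_t\|\ge r$, and
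\[
\|\vc{x}_t+\vc{c}_t-\vc{x}_i\|\le1\qquad(0\le i<t\le k).
\]
The ladder is \emph{persistent} if, moreover,
\[
\|\vc{x}_j+\vc{c}_t-\vc{x}_i\|\le1\qquad(0\le i<t\le j\le k).
\]
Let $\kappa_k$ be the largest height of a $k$-ladder, and $\beta_k$ that of a persistent one. After a translation to $\vc{x}_0=\vc{0}$, a ladder spans at most $2k$ dimensions, and $\|\vc{c}_t\|\le2$. So both maxima exist. Both sequences are nonincreasing, and $\kappa_1=\beta_1=2$.

\subsection{Masking at the Time of Attack}
For $r\in(\sqrt2,2]$, put $R_*:=\sqrt{1-r^2/4}$ and
\[
D(R):=r-\sqrt{1-R^2},\qquad \Phi(R):=\frac{D(R)^2+R^2}{2D(R)}.
\]
Start from $R_0=0$, iterate $R_{j+1}=\Phi(R_j)$, and let $n(r)$ be the first index $j$ with $R_j>R_*$.

\begin{theorem}
Let $r\in(\sqrt2,2]$. A $k$-ladder of height $r$ exists if and only if $k\le n(r)$, and then one exists in $\real^k$. As $\epsilon\downarrow0$,
\[
n(\sqrt2+\epsilon)=(2^{-7/4}\pi+o(1))\,\epsilon^{-3/2}.
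\]
Consequently $\kappa_k>\sqrt2$ for all $k$, and as $k\to\infty$,
\[
\kappa_k=\sqrt2+(2^{-7/6}+o(1))\,(\pi/k)^{2/3}.
\]
\label{theo:kappa}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The recursion gives $\kappa_2=(1+\sqrt7)/2\approx1.823$, $\kappa_3\approx1.742$ and $\kappa_4\approx1.693$.

\subsection{Masking over the Whole Horizon}
\begin{theorem}
As $k\to\infty$,
\[
\beta_k=1+\frac{9\pi^2/16+o(1)}{\log^2k}.
\]
\label{theo:beta}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
Both rates come from the freedom to adapt the attack vector to the attack time. If $\vc{c}_1=\dots=\vc{c}_k=\vc{c}$, the largest height is $1+1/k$ in both problems. Indeed, $\langle\vc{x}_{t-1}-\vc{x}_t,\vc{c}/\|\vc{c}\|\rangle\ge\|\vc{c}\|-1$, and summing over $t$ gives $k(\|\vc{c}\|-1)\le1$. The scalars $x_t=-t/k$ and $c=1+1/k$ attain this bound.
\hfill $\square$
\label{rem:fixed}
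\end{remark}

\section{Analysis of Detectability}
\subsection{A Detector That Attains Both Constants}
Fix $\lambda>0$. Let $\tau^\star$ be the first time $t$ at which
\begin{equation}
\max_{s<t}\|\vc{y}^t-\vc{y}^s\|^2>h,
\label{eq:rule}
\end{equation}
where $h:=(\rho+2\nu\sqrt\lambda)^2+2\nu^2M+4\nu^2\sqrt{M\lambda}$. Define
\[
\bar\rho:=\rho+6\nu\sqrt\lambda+3\nu(M\lambda)^{1/4}.
\]

\begin{theorem}
In the model~(\ref{eq:model}), $\tau^\star$ has level $T(T+1)e^{-\lambda}$. For every admissible trajectory and every $k\ge1$, there are sets $\mathcal T_k$ and $\mathcal T_k'$, each with at most $k-1$ times, such that every attack satisfies the following.

(a) If $t_a\notin\mathcal T_k$ and $\|\vc{a}\|>\kappa_k\bar\rho$, then~(\ref{eq:rule}) holds at $t=t_a$ with probability at least $1-2e^{-\lambda}$.

(b) If $t_a\notin\mathcal T_k'$ and $\|\vc{a}\|>\beta_k\bar\rho$, then~(\ref{eq:rule}) holds at some $t\in[t_a,T]$ with probability at least $1-2e^{-\lambda}$.
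\label{theo:upper}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
The rule does not depend on $k$. If the trajectory is fixed and $t_a$ is drawn uniformly, independently of the noise, the miss probability in (a) or (b) is at most $(k-1)/T+2e^{-\lambda}$, with no exceptional set. One may also restrict~(\ref{eq:rule}) to a window $t-w\le s<t$. The same proof then gives (a) with at most $k-1$ exceptions among any $w$ consecutive times.
\hfill $\square$
\end{remark}

\subsection{A Lower Bound for All Detectors}
\begin{theorem}
Fix any $\nu>0$ and any times $1\le t_1<\dots<t_k\le T$, and put $t_{k+1}:=T+1$.

(a) If $k\le N$, there are an admissible trajectory and vectors $\vc{a}_1,\dots,\vc{a}_k$ of norm at least $\kappa_k\gamma\sigma_k$ with the following property. Under each attack $(t_j,\vc{a}_j)$, every detector of level $\alpha$ has $\Prob{\tau<t_{j+1}}\le\alpha$.

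(b) If $2k\le N$, the same holds with norms at least $\beta_k\gamma\sigma_{2k}$ and with the conclusion $\Prob{\tau\le T}\le\alpha$.
\label{theo:lower}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
If $\sigma_{2k}=\sigma_1$, Theorems~\ref{theo:upper} and~\ref{theo:lower} meet as $\nu\to0$. So neither $\kappa_k$ nor $\beta_k$ can be replaced by a smaller constant. The case $k=1$ shows that the constant in~(\ref{eq:source}) is optimal for every $H$ when no time is excepted. Since the $t_j$ may be far apart, allowing a fixed detection delay does not lower $\kappa_k$ on long horizons.
\hfill $\square$
\end{remark}

\subsection{Arbitrary Measurement Matrices}
Let $K_k(H)$ be the supremum of those $r$ for which some admissible trajectory, of any length, has $k$ different times $t$ that each admit an attack $(t,\vc{a})$ with $\|\vc{a}\|\ge r$ masked until $t$.

\begin{theorem}
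Let $\epsilon\in(0,1)$, let $m\ge1$ be an integer, and put $\Theta_m:=\gamma\max\{\sigma_1,\sqrt2\,\sigma_m\}$. Then
\begin{align*}
K_k(H)&\ge(1-\epsilon)\,\Theta_m&&\text{if }k\le e^{\epsilon^2m},\\
K_k(H)&\le(1+2\epsilon)\,\Theta_m&&\text{if }k\ge(9/\epsilon)^{2m}.
\end{align*}
\label{theo:spectrum}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
For $H=I_N$ this gives a phase transition at $\sqrt2$. For fixed $r>\sqrt2$, attacks of norm at least $r\gamma$ can be masked at no more than $n(r)$ times, whatever $N$ is. For fixed $r\in(1,\sqrt2)$, the largest number of such times is exponential in $N$.
\hfill $\square$
\end{remark}

\subsection{The History Matrix Heuristic}
The heuristic of~\cite{sanandaji2014} raises an alarm at a time $t\ge w$ if $\|\Delta^t\|\ge\ell$, where $\Delta^t$ has the columns $\vc{y}^t-\vc{y}^{t-i}$, $1\le i\le w$.

\begin{theorem}
Fix $H$, $T$, $w$, $\alpha<1$ and an integer $n\ge2$. Let $\ell=\ell(\nu)$ be any thresholds that give the heuristic level $\alpha$. There are an admissible trajectory and a vector $\vc{a}$ of norm $(2-2/n)\rho$ such that, for every attack time $t_a\ge w$ divisible by $n$,
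\[
\Prob{\|\Delta^{t_a}\|\ge\ell}\to0\qquad\text{as }\nu\to0.
\]
\label{theo:svd}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

For example, at low noise the heuristic can fail to flag an attack of norm $1.9\rho$ on arrival at every twentieth instant, for any window size. Since $\kappa_2<1.9$, rule~(\ref{eq:rule}) fails to do so at no more than one instant of the entire horizon.

\section{Case Study - Ring Networks}
The constants remain sharp within the class of DC power flow models. Take a ring of $B\ge3$ buses with unit susceptances. Meter all injections and line flows, and fix a reference bus, so that $M=2B$ and $N=B-1$.

Let $\mathcal L$ be the Laplacian of the ring, whose eigenvalues are $4\sin^2(\pi j/B)$. Then $H^TH$ is $\mathcal L^2+\mathcal L$ with the reference row and column deleted, so $\sigma_1^2\le20$. For $m\le N$, put $\phi=\pi(m+1)/(2B)$. The $m+1$ indices $j$ nearest to $B/2$ give eigenvalues of $\mathcal L$ of size at least $4\cos^2\phi$. Cauchy interlacing yields $\sigma_m^2\ge20\cos^4\phi$, and hence
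\[
\frac{\sigma_m}{\sigma_1}\ge\cos^2\frac{\pi(m+1)}{2B}.
\]
For fixed $k$, the lower bounds of Theorem~\ref{theo:lower} are therefore $(1-O(B^{-2}))\kappa_k\rho$ and $(1-O(B^{-2}))\beta_k\rho$.

The gap is already small for $B=39$ and $k=3$. On every admissible trajectory, attacks larger than $1.75\bar\rho$ are flagged on arrival with probability at least $1-2e^{-\lambda}$, at all but two times. On some admissible trajectory, attacks larger than $1.69\rho$ are masked at three times.

\appendix
The first lemma is standard~\cite{badoiu2003}. We include its short proof.

\begin{lemma}
Let a finite set $\mathcal S$ have center $\vc{o}$ and radius $R$.

(i) Every $\vc{z}$ satisfies $\max_{\vc{x}\in\mathcal S}\|\vc{z}-\vc{x}\|^2\ge R^2+\|\vc{z}-\vc{o}\|^2$.

(ii) If $\|\vc{x}'-\vc{o}\|\ge D>R$, then $\mathcal S\cup\{\vc{x}'\}$ has radius at least
\[
\frac{D^2+R^2}{2D}=R+\frac{(D-R)^2}{2D}.
\]
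\label{lem:ball}
\end{lemma}
\begin{proof}
The center is a convex combination of points of $\mathcal S$ at distance $R$ from it, since otherwise a small move toward their convex hull would shrink the ball. Averaging $\|\vc{z}-\vc{x}\|^2$ with these weights gives (i).

If the new center is at distance $\delta$ from $\vc{o}$, the new radius is at least $\max\{\sqrt{R^2+\delta^2},D-\delta\}$. The first term increases with $\delta$, the second decreases, and they agree at $\delta=(D^2-R^2)/(2D)$. This gives (ii).
\end{proof}

\medskip
\textbf{Proof of Theorem~\ref{theo:kappa}}
Write $r=\sqrt2+\epsilon$, and note that $R_*<1/\sqrt2$. Put
\[
q(R):=D(R)-R,\qquad s(R):=\Phi(R)-R=\frac{q(R)^2}{2D(R)}.
\]
Since $R+\sqrt{1-R^2}\le\sqrt2$, we have $q\ge\epsilon$ and $s\ge\epsilon^2/4$, so $n(r)$ is finite. The function $D$ is increasing, and $(D^2+R^2)/(2D)$ increases in both variables when $D>R\ge0$. Hence $\Phi$ is increasing.

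\emph{Necessity.} Given a $k$-ladder of height $r$, let $\vc{o}_j$ and $\varrho_j$ be the center and radius of $\{\vc{x}_0,\dots,\vc{x}_j\}$. Let $j<k$. By Lemma~\ref{lem:ball}(i), both $\vc{x}_{j+1}$ and $\vc{x}_{j+1}+\vc{c}_{j+1}$ lie within $(1-\varrho_j^2)^{1/2}$ of $\vc{o}_j$. They are at least $r$ apart, so
\[
\varrho_j\le R_*\quad\text{and}\quad\|\vc{x}_{j+1}-\vc{o}_j\|\ge D(\varrho_j).
\]
Lemma~\ref{lem:ball}(ii) gives $\varrho_{j+1}\ge\Phi(\varrho_j)$. By induction, $R_j\le\varrho_j\le R_*$ for all $j<k$. Thus $k\le n(r)$.

\emph{Sufficiency.} Let $k\le n(r)$, and let $\vc{u}_1,\dots,\vc{u}_k$ be an orthonormal basis of $\real^k$. Put $\vc{x}_0=\vc{o}_0=\vc{0}$. For $j<k$, write $D_j=D(R_j)$ and set
\begin{gather*}
\vc{x}_{j+1}=\vc{o}_j+D_j\vc{u}_{j+1},\qquad \vc{c}_{j+1}=-r\vc{u}_{j+1},\\
\vc{o}_{j+1}=\vc{o}_j+(D_j-R_{j+1})\vc{u}_{j+1}.
\end{gather*}
We have $(D_j-R_{j+1})^2+R_j^2=R_{j+1}^2$. By induction, the points $\vc{o}_j,\vc{x}_0,\dots,\vc{x}_j$ lie in the span of $\vc{u}_1,\dots,\vc{u}_j$, and $\|\vc{x}_i-\vc{o}_j\|=R_j$ for $i\le j$. The condition $R_j\le R_*$ means $D_j\le(1-R_j^2)^{1/2}$. So, for $i\le j$,
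\begin{align*}
\|\vc{x}_{j+1}-\vc{x}_i\|^2&=D_j^2+R_j^2\le1,\\
\|\vc{x}_{j+1}+\vc{c}_{j+1}-\vc{x}_i\|^2&=(r-D_j)^2+R_j^2=1.
\end{align*}
This is a $k$-ladder of height $r$.

\emph{Asymptotics.} We compare $n=n(r)$ with $I:=\int_0^{R_*}dR/s(R)$. On $[0,R_*]$ we have $-1\le q'\le0$, $s\le q/2$ and $\sqrt2-1\le D\le2$, and $s$ is decreasing.

Split the integral at the points $R_j':=\min\{R_j,R_*\}$, $0\le j\le n$. Every piece but the last contributes at least $1$. The piece starting at $R_j'$ contributes at most $\vartheta_j:=s(R_j')/s(R_{j+1}')$. Along a piece, $q$ falls by a factor of at most $2$ and $D$ grows by a factor of at most $5$. Hence $1\le\vartheta_j\le20$, which implies $\vartheta_j\le1+20\log\vartheta_j$. The logarithms telescope, so
\[
n-1\le I\le n+O(\log(1/\epsilon)).
\]

With $u=1/\sqrt2-R$, Taylor's formula gives $q=\epsilon+\sqrt2u^2+O(u^3)$. Since $q''\ge1$, also $q\ge\epsilon+u^2/2$. The lower limit of $u$ is $O(\epsilon)$, and $2D\to\sqrt2$ as $u,\epsilon\to0$. Substituting $u=\sqrt\epsilon\,v$ and using dominated convergence,
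\[
\epsilon^{3/2}I\to\int_0^\infty\frac{\sqrt2\,dv}{(1+\sqrt2v^2)^2}=2^{-7/4}\pi.
\]
Finally, $\kappa_k\ge r$ if and only if $k\le n(r)$. Inverting the estimate for $n$ gives the claims about $\kappa_k$.
\hfill $\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{theo:beta}, upper bound}
We average the constraints over random triples $i<t\le j$ whose gaps are spread over many scales. Let $L=\log k$ be large, and take a persistent $k$-ladder of height $r\le2$. The persistence constraints are convex in $\vc{c}_t$ and hold at $\vc{c}_t=\vc{0}$, so we may assume $\|\vc{c}_t\|=r$. Put $\vc{c}_0:=\vc{c}_1$. Define $\vc{X}(s)=\vc{x}_{\lfloor s\rfloor}$ and $\vc{C}(s)=\vc{c}_{\lfloor s\rfloor}$ on $[0,k+1)$, and extend both periodically.

\emph{Step 1: the random triple.} Put
\[
b=\frac{3}{L-3L^{3/4}},\qquad z_0=L^{3/4},\qquad z_1=z_0+\frac1b.
\]
Let $\psi=1$ on $(-\infty,z_1]$, and continue it by
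\[
\psi'=-\min\{b/2,\ \psi/\sqrt L\}.
\]
Then $0<\psi\le1$, and $\log\psi$ is $L^{-1/2}$-Lipschitz. The linear phase ends before $z_1+2/b=L-2L^{3/4}$, so $\psi(L-L^{3/4})\le\exp(-L^{1/4})$.

Let $\zeta_1$ be uniform on $[z_0,z_1]$, and let $\Prob{\zeta_2>z}=\psi(z)^2$. Their densities $f_1,f_2$ are supported on opposite sides of $z_1$, and
\begin{equation}
f_1+f_2\le b\psi\qquad\text{almost everywhere}.
\label{eq:dens}
\end{equation}
Let $V_l=e^{\zeta_l}\xi_l$ for $l=1,2$, where $\xi_l$ is exponential with mean one. Let $(P,Q)$ be $(V_1,V_2)$ in uniformly random order, and let $S$ be uniform on $[0,k+1)$. All these choices are independent. Set
\[
\vc{Z}=\vc{X}(S+Q)-\vc{X}(S-P).
\]

If $P\ge1$, $S-P\ge0$ and $S+Q<k+1$, persistence gives $\|\vc{C}(S)+\vc{Z}\|\le1$. In all cases this norm is at most $3$. We have $\Prob{P<1}\le e^{-z_0}$. Splitting on whether $\zeta_2>L-L^{3/4}$, the other two conditions fail with probability at most $\exp(-2L^{1/4})+2\exp(-L^{3/4})$. Therefore
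\begin{equation}
\E\|\vc{C}(S)+\vc{Z}\|^2\le1+o(L^{-2}).
\label{eq:avg}
\end{equation}

\emph{Step 2: a bound at each frequency.} Put $W_\omega=e^{\im\omega Q}-e^{-\im\omega P}$. We claim that, for all real $\omega$,
\begin{equation}
|\E W_\omega|^2\le\chi\,\E|W_\omega|^2,\qquad\chi=\frac{9\pi^2/8+o(1)}{L^2},
\label{eq:mult}
\end{equation}
where $\chi$ does not depend on $\omega$. The case $\omega=0$ is trivial, and by conjugation we may take $\omega=e^{-z}>0$.

Put $u_l=e^{\zeta_l-z}$. Given $\zeta_l$, the mean of $e^{\im\omega V_l}$ is $1/(1-\im u_l)$. The random order cancels the real part of $\E W_\omega$. Using~(\ref{eq:dens}),
\begin{align*}
|\E W_\omega|&=\sum_{l=1}^2\E\frac{u_l}{1+u_l^2}=\int_\real\frac{(f_1+f_2)(z+v)}{2\cosh v}\,dv\\
&\le b\psi(z)\int_\real\frac{e^{|v|/\sqrt L}}{2\cosh v}\,dv\\
&=(\pi/2+o(1))\,b\psi(z).
\end{align*}
On the other hand, with an integration by parts in the second line,
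\begin{align*}
\E|W_\omega|^2&=2-2\,\E\frac{1-u_1u_2}{(1+u_1^2)(1+u_2^2)}\\
&\ge2\,\E\frac{u_2^2}{1+u_2^2}=\int_\real\frac{\psi(z+v)^2}{\cosh^2v}\,dv\\
&\ge\psi(z)^2\int_\real\frac{e^{-2|v|/\sqrt L}}{\cosh^2v}\,dv\\
&=(2-o(1))\,\psi(z)^2.
\end{align*}
Since $b\sim3/L$, this proves~(\ref{eq:mult}).

\emph{Step 3: conclusion.} Expand $\vc{X}(s)=\sum_\omega\widehat{\vc{X}}_\omega e^{\im\omega s}$ in $L^2$, where $\omega\in\frac{2\pi}{k+1}\mathbb Z$. Parseval's identity and~(\ref{eq:mult}) give
\begin{align*}
\E\big\|\E[\vc{Z}\mid S]\big\|^2&=\sum_\omega\|\widehat{\vc{X}}_\omega\|^2|\E W_\omega|^2\\
&\le\chi\sum_\omega\|\widehat{\vc{X}}_\omega\|^2\,\E|W_\omega|^2=\chi\,\E\|\vc{Z}\|^2.
\end{align*}
Write $\eta^2=\E\|\vc{Z}\|^2$. Conditioning on $S$ and applying Cauchy--Schwarz,
\[
\E\|\vc{C}(S)+\vc{Z}\|^2\ge r^2-2r\sqrt\chi\,\eta+\eta^2\ge r^2(1-\chi).
\]
Together with~(\ref{eq:avg}), this yields $r\le1+\chi/2+o(L^{-2})$.
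\hfill $\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{theo:beta}, lower bound}
Fix $\delta\in(0,1/6)$. Error terms refer to $k\to\infty$ with $\delta$ fixed. Now put $L=\log(2k)/(1-3\delta)$ and $g=e^{\delta L}$. On $J=[0,1-\delta]$ define the Lipschitz function
\[
U(z)=\max\Big\{\frac{3\pi}4,\ \frac{\pi}{2(1-z)}\Big\}.
\]
Direct integration shows that, for $u\in J$,
\begin{equation}
\frac\pi2U(u)\ge\frac{3\pi^2}8,\qquad\frac\pi2U(u)-\int_0^uU^2\ge\frac{3\pi^2}{16}.
\label{eq:profile}
\end{equation}
The second relation is an equality for $u\ge1/3$.

Regard $L^2(J;\mathbb C)$ as a real Hilbert space, and define
\begin{align*}
\vc{x}_j(z)&=L^{-1}U(z)\exp\big(\im\,2jg\,e^{-Lz}\big),\\
\vc{c}_t(z)&=-\im\exp\big(\im\,(2t-1)g\,e^{-Lz}\big).
\end{align*}
Then $\|\vc{c}_t\|^2=1-\delta$ and $\|\vc{x}_j\|=O(1/L)$. For $i<t\le j$, put $p=(2t-1-2i)g$ and $q=(2j-2t+1)g$. The numbers $p$, $q$ and $p+q$ all lie in $[e^{\delta L},e^{(1-2\delta)L}]$. Expanding the square,
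\begin{multline}
\|\vc{x}_j+\vc{c}_t-\vc{x}_i\|^2\\
=1-\delta-\frac2{L^2}\big[\Psi(p)+\Psi(q)-F(p+q)\big],
\label{eq:expand}
\end{multline}
where
\begin{align*}
\Psi(p)&=L\int_JU(z)\sin(pe^{-Lz})\,dz,\\
F(p)&=\int_JU(z)^2\big(1-\cos(pe^{-Lz})\big)\,dz.
\end{align*}

We estimate both at $p=e^{Lu}$, uniformly for $u\in[\delta,1-2\delta]$. The function $\mathrm{Si}(y)=\int_0^y\frac{\sin v}v\,dv$ is bounded, with limits $0$ at $0$ and $\pi/2$ at infinity. Integration by parts gives
\begin{align*}
\Psi(e^{Lu})&=U(0)\,\mathrm{Si}(e^{Lu})-U(1-\delta)\,\mathrm{Si}(e^{L(u-1+\delta)})\\
&\qquad+\int_JU'(z)\,\mathrm{Si}(e^{L(u-z)})\,dz\\
&=\tfrac\pi2U(u)+o(1).
\end{align*}
Next, $\int_0^y\frac{1-\cos v}v\,dv=\max\{\log y,0\}+O(1)$ uniformly in $y>0$. The same integration by parts gives
\begin{align*}
F(e^{Lu})&=U(0)^2u+\int_0^u(U^2)'(z)(u-z)\,dz+O(1/L)\\
&=\int_0^uU^2+O(1/L).
\end{align*}

Write $\max\{p,q\}=e^{Lu}$, so that $p+q=e^{Lu+O(1)}$. Apply the first inequality of~(\ref{eq:profile}) at the smaller of $p,q$ and the second at the larger. The bracket in~(\ref{eq:expand}) is then at least $9\pi^2/16-o(1)$, uniformly in $i,t,j$. So all the squared norms in~(\ref{eq:expand}) are at most a common number
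\[
A^2=1-\delta-(9\pi^2/8-o(1))/L^2.
\]
Divide all vectors by $A$. For large $k$ the points $\vc{x}_j/A$ have diameter below $1$, and we obtain a persistent ladder. Hence
\[
\beta_k\ge\frac{\sqrt{1-\delta}}A\ge1+\frac{(1-3\delta)^2\,9\pi^2/16-o(1)}{\log^2k}.
\]
Since $\delta$ is arbitrary, the lower bound follows.
\hfill $\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{theo:upper}}
We use the following tail bounds.

\begin{lemma}(\cite[Lemma 1]{laurent2000})
Let $Y$ be chi-squared with $M$ degrees of freedom. Each of the events $Y\ge M+2\sqrt{M\lambda}+2\lambda$ and $Y\le M-2\sqrt{M\lambda}$ has probability at most $e^{-\lambda}$.
\label{lem:chi}
\end{lemma}

For fixed $s<t$, write $\vc{y}^t-\vc{y}^s=\vc{m}+\vc{n}$, where $\vc{m}$ is deterministic and $\vc{n}\sim\mathcal N(0,2\nu^2I_M)$. Each of $\pm\langle\vc{m},\vc{n}\rangle$ exceeds $2\nu\sqrt\lambda\|\vc{m}\|$ with probability at most $e^{-\lambda}$. Put $G=\|\vc{m}+\vc{n}\|^2-2\nu^2M$. By Lemma~\ref{lem:chi}, each of the bounds
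\begin{align}
G&\le(\|\vc{m}\|+2\nu\sqrt\lambda)^2+4\nu^2\sqrt{M\lambda},\label{eq:up}\\
G&\ge(\|\vc{m}\|-2\nu\sqrt\lambda)^2-4\nu^2\lambda-4\nu^2\sqrt{M\lambda}\label{eq:down}
\end{align}
fails with probability at most $2e^{-\lambda}$.

Without an attack, $\|\vc{m}\|\le\rho$. So~(\ref{eq:up}) and a union bound over the $T(T+1)/2$ pairs give the level. If $\|\vc{m}\|>\bar\rho$, then
\[
(\|\vc{m}\|-2\nu\sqrt\lambda)^2>(\rho+2\nu\sqrt\lambda)^2+4\nu^2\lambda+9\nu^2\sqrt{M\lambda},
\]
and~(\ref{eq:down}) implies $\|\vc{m}+\vc{n}\|^2>h$. It therefore suffices to find one suitable pair of times with $\|\vc{m}\|>\bar\rho$.

Let $\mathcal T_k$ be the set of times $t\ge1$ for which some $\vc{a}$ with $\|\vc{a}\|>\kappa_k\bar\rho$ satisfies
\[
\|H\vc{x}^t+\vc{a}-H\vc{x}^i\|\le\bar\rho\qquad\text{for all }i<t.
\]
Suppose it contains $t_1<\dots<t_k$. Divide $H\vc{x}^0,H\vc{x}^{t_1},\dots,H\vc{x}^{t_k}$ and the corresponding attack vectors by $\bar\rho$. The result is a $k$-ladder of height greater than $\kappa_k$, which is impossible. Thus $|\mathcal T_k|\le k-1$. For $t_a\notin\mathcal T_k$, the required pair $(i,t_a)$ exists by definition. This proves (a).

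For (b), define $\mathcal T_k'$ in the same way, using $\beta_k$ and the conditions $\|H\vc{x}^j+\vc{a}-H\vc{x}^i\|\le\bar\rho$ for all $i<t\le j\le T$. Any $k$ of its elements would give a persistent ladder of height greater than $\beta_k$.
\hfill $\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{theo:lower}}
Suppose $(t_a,H\vc{c})$ is masked until $t'$. The trajectory $\vc{x}^t+\theta^t\vc{c}$, held constant after $t'$, is admissible. Without any attack, it produces the same law of $\vc{y}^0,\dots,\vc{y}^{t'}$. Hence, under the attack, $\Prob{\tau\le t'}\le\alpha$ for every detector of level $\alpha$.

For (a), use Theorem~\ref{theo:kappa} to place a $k$-ladder of height $\kappa_k$ in the span of the top $k$ right singular vectors of $H$. With $t_0=0$, set $\vc{x}^t=\gamma\vc{x}_j$ for $t_j\le t<t_{j+1}$, and $\vc{a}_j=\gamma H\vc{c}_j$. Then $\|\vc{a}_j\|\ge\kappa_k\gamma\sigma_k$, and $(t_j,\vc{a}_j)$ is masked until $t_{j+1}-1$.

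For (b), do the same with a persistent ladder of height $\beta_k$ in the span of the top $2k$ right singular vectors. Each attack is then masked until $T$.
\hfill $\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{theo:spectrum}}
Take $\gamma=1$. Then $K_k(H)$ is the supremum of $\min_t\|H\vc{c}_t\|$ over $k$-ladders in $\real^N$.

\emph{Lower bound.} The example of Remark~\ref{rem:fixed}, placed along the top singular direction, gives $K_k(H)\ge\sigma_1$. This settles the case $m>N$.

Let $m\le N$, and draw $k$ independent uniform vectors $\vc{u}_t\in\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, the probability that $|\langle\vc{u}_i,\vc{u}_t\rangle|>2\epsilon$ for some $i\ne t$ is at most $k(k-1)e^{-2\epsilon^2m}<1$. Fix a choice with no such pair, and place it in the span of the top $m$ right singular vectors. Put $\vc{x}_0=\vc{0}$, $\vc{x}_t=\vc{u}_t/\sqrt{2+4\epsilon}$ and $\vc{c}_t=-2\vc{x}_t$. Since $\|\vc{x}_t\pm\vc{x}_i\|\le1$ for $i<t$, this is a ladder. Moreover,
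\[
\|H\vc{c}_t\|\ge\sqrt2\,\sigma_m/\sqrt{1+2\epsilon}\ge(1-\epsilon)\sqrt2\,\sigma_m.
\]

\emph{Upper bound.} Take a ladder with $\vc{x}_0=\vc{0}$, and put $\vc{z}_t=\vc{x}_t+\vc{c}_t$. All $\vc{x}_t$ and $\vc{z}_t$ lie in the unit ball. Let $\Pi$ project onto the top $\min\{m-1,N\}$ right singular vectors, and put $\Pi'=I-\Pi$.

By the usual volume bound, the unit ball of the range of $\Pi$ splits into at most $(9/\epsilon)^{m-1}$ cells of diameter at most $\epsilon/2$. So there are $n\ge81/\epsilon^2$ indices $t$ for which the $\Pi\vc{x}_t$ share one cell and the $\Pi\vc{z}_t$ share one cell. Keep only these indices. Let $p\le1$ be the distance between the two cells, and put $\varrho=\sqrt{1-p^2}$. Then
\[
\|\Pi\vc{c}_t\|\le p+\epsilon,\qquad\|\Pi'(\vc{z}_t-\vc{x}_i)\|\le\varrho\quad(i<t).
\]

Suppose that $\|\Pi'\vc{c}_t\|>\sqrt2\varrho+\epsilon$ for all kept $t$. For each kept $t$ but the first, let $\vc{o}$ and $R$ be the center and radius of the earlier points $\Pi'\vc{x}_i$. Lemma~\ref{lem:ball}(i), applied to $\Pi'\vc{z}_t$, gives $R\le\varrho\le1$ and
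\[
\|\Pi'\vc{x}_t-\vc{o}\|\ge\sqrt2\varrho+\epsilon-\sqrt{\varrho^2-R^2}\ge R+\epsilon.
\]
By Lemma~\ref{lem:ball}(ii), adding $\Pi'\vc{x}_t$ raises the radius by at least $\epsilon^2/4$. The first $n-1$ points have radius at most $1$, so $(n-2)\epsilon^2/4\le1$. This contradicts $n\ge81/\epsilon^2$.

Hence some $t$ has $\|\Pi'\vc{c}_t\|\le\sqrt2\varrho+\epsilon$. For that $t$,
\begin{align*}
\|H\vc{c}_t\|&\le\big(\sigma_1^2(p+\epsilon)^2+\sigma_m^2(\sqrt2\varrho+\epsilon)^2\big)^{1/2}\\
&\le\big(\sigma_1^2p^2+2\sigma_m^2\varrho^2\big)^{1/2}+\sqrt2\,\epsilon\sigma_1,
\end{align*}
which is at most $(1+2\epsilon)\Theta_m$.
\hfill $\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{theo:svd}}
Let $\vc{v}$ be a top unit right singular vector of $H$. The noise part of $\Delta^t$ tends to zero in probability as $\nu\to0$. A state that rests at $\vc{0}$ and jumps to $\gamma\vc{v}$ at time $w$ gives, without an attack, a noise-free history matrix of norm $\rho\sqrt w$. Level $\alpha<1$ therefore forces $\liminf_{\nu\to0}\ell(\nu)\ge\rho\sqrt w$.

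Now let $\vc{x}^t=\gamma\vc{v}$ if $n$ divides $t$, and $\vc{x}^t=\vc{0}$ otherwise. Put $r=2-2/n$ and $\vc{a}=-r\gamma H\vc{v}$. If $n$ divides $t_a\ge w$, the noise-free part of $\Delta^{t_a}$ has $\lfloor w/n\rfloor$ columns equal to $-r\gamma H\vc{v}$. Its other columns equal $(1-r)\gamma H\vc{v}$. Its squared norm is at most
\[
w\rho^2\Big((r-1)^2+\frac{2r-1}n\Big)=w\rho^2\Big(1-\frac1n\Big)<w\rho^2,
\]
and the claim follows.
\hfill $\blacksquare$

\end{document}
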